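# The Exact Privacy of Gaussian-Sketched Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma (2024) tried to show that a Gaussian sketch makes kernel empirical risk minimization differentially private, and reported the attempt as unsuccessful. We prove this for every smooth, convex, Lipschitz loss. For Ma's estimator we improve the claimed privacy level from order $n^{-1/2}$ to order $n^{-1}$ and find the correct exponent of $\delta$. For data-independent sketches we determine the exact limiting privacy curve. Randomizing one scalar, the intercept, improves this curve to that of the Gaussian mechanism. The resulting estimator needs no condition on the dimension or spectrum of the kernel, and its excess risk is $\tilde O(n^{-1/2}+(n\varepsilon)^{-2/3})$. Section 1 describes the method, Sections 2 and 3 treat utility and privacy, and Section 5 and the appendix contain the proofs.

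## 1 Methodology and Related Work

### 1.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a subspace $E$, $P_E$ is the orthogonal projection, and $H|_E$ is the matrix of a quadratic form $H$ in an orthonormal basis of $E$. The letter $C$ denotes universal constants, and $a\lesssim b$ means $a\le Cb$. The variables $Z,Z_1,Z_2,\dots$ are independent standard normals.

### 1.2 Empirical Risk Minimization

Let $\mathcal D=\{(x_i,y_i)\}_{i\le n}$ with $|y_i|\le1$. Let $\phi:\mathcal X\to\mathbb R^h$ be the feature map of a kernel, and put $\Phi=(\phi(x_1),\dots,\phi(x_n))$. The regularized objective is
$$J(w)=\widehat{\mathcal R}(w)+\frac\lambda2|w|^2,\qquad \widehat{\mathcal R}(w)=\frac1n\sum_{i=1}^n\ell(\langle\phi(x_i),w\rangle,y_i),$$
where $\lambda>0$. For i.i.d. data, $\mathcal R(w)=\mathbb E\widehat{\mathcal R}(w)$ is the population risk.

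### 1.3 Randomized Sketching

> **Algorithm 1: Sketched risk minimization with an intercept**
>
> **Parameters:** a sketch size $1\le m<h$, a scale $\tau>0$, and a dictionary $\Psi\in\{I_h,\ \Phi/\sqrt n\}$.
>
> 1. Draw a secret matrix $S$ with $m+1$ columns and independent standard normal entries.
> 2. Set $\alpha_{m+1}=\tau$ (*fixed intercept*), or secretly draw $\alpha_{m+1}=\tau\sqrt{(m+1)/\chi^2_{m+1}}$ (*Student intercept*).
> 3. Minimize $J(\Psi S\alpha)$ over $\alpha_1,\dots,\alpha_m$.
>
> **Result:** $\hat w=\Psi S\alpha$.

The estimator in the privacy proof of [Ma24, eq. (7)] has $\Psi=\Phi/\sqrt n$ and the fixed intercept $\tau=m^{-1/2}$. **Unless stated otherwise, we use $\Psi=I_h$ and the Student intercept.** Put
$$k=h-m,\qquad c=\frac{m+1}{h+1},\qquad\bar\lambda=\frac\lambda c,\qquad\sigma=\tau\sqrt{1-c},\qquad R=\tau\sqrt{m+1}.$$

The algorithm minimizes $J$ over an affine space $F=z+E$, where $z\perp E$. For $\Psi=I_h$, the space $E$ is a uniform $m$-dimensional subspace. Given $E$ and $\alpha_{m+1}$, we have $z\sim\mathcal N(0,\alpha_{m+1}^2P_{E^\perp})$.

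For $h=\infty$ the parameters are $m,\bar\lambda$ and $\tau=\sigma$. We draw independent centered Gaussian processes $g_1,\dots,g_{m+1}$ whose covariance is the kernel. We then fit $\sum_j\alpha_jg_j$ with penalty $\bar\lambda(m+1)|\alpha|^2/2$ and the Student intercept.

### 1.4 Related Work

Theorem 12 of [Ma24] claims privacy for one prediction, with $\varepsilon$ of order $m(h-m)/\sqrt n$. It requires finite $h$, and its constants depend on the smallest empirical eigenvalue.

Blocki et al. [BBDS12] showed that Gaussian sketches of well-conditioned matrices are private. Sheffet [She19] and Lev et al. [Lev+25; Lev+26] developed this idea for least squares, adding noise when the spectrum is too small. In [Lev+25], logistic loss is handled through a quadratic surrogate. Hu et al. [HDSS26] prove noise-free privacy for a Wishart projection of a unit-vector query. They need an alignment condition, and their bound grows with the ambient dimension. In [Aro+22; LPA25], random projections reduce the dimension and privacy comes from separate noise. We know of no earlier proof that sketched minimization is private for general smooth convex losses, nor of an earlier determination of its privacy curve.

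Several of our tools are borrowed. Matching subspaces through an isometry that aligns two gradients is Ma's idea [Ma24, Lemma 28]. The homogeneous description of affine spaces follows [LWY21]. Lemma 13 is related to the interpretation of curvature measures through touching flats [Sch78]. The rank-one Jacobian estimate and the use of low-dimensional gradient differences come from objective perturbation [CMS11; RKW23]. Lemma 4 is a stability argument [BE02], and Lemma 21 is an argument in the style of Le Cam's local asymptotic theory.

## 2 Utility

### 2.1 Basic Assumptions

The following assumptions are in force throughout.

**Assumption 1 (Loss).** *The function $\ell(\cdot,y)$ is convex and $L$-Lipschitz, its derivative is $\beta$-Lipschitz, and $\ell(0,\cdot)$ is bounded.*

**Assumption 2 (Kernel).** *For every $x$, $|\phi(x)|^2\le\kappa$.*

Logistic and Huber losses qualify. So does squared loss on $[-1,1]$, continued linearly outside that interval. The continued loss dominates the squared loss of the clipped prediction.

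### 2.2 Main Result

Let $\Theta_r$ be the sum of the eigenvalues of $\mathbb E\phi(x)\phi(x)^\top$ beyond the $r$ largest. In particular, $\Theta_0\le\kappa$.

**Theorem 3 (Utility).** *For every $u\in\mathbb R^h$ and every integer $r\ge0$ with $m\ge2r+5$,*
$$\mathbb E\mathcal R(\hat w)-\mathcal R(u)\le\frac{2L^2\kappa}{n\bar\lambda}+\bar\lambda|u|^2+2(r+1)\bar\lambda\sigma^2+2\beta\Theta_r\Big(\sigma^2+\frac{|u|^2}m\Big).$$

### 2.3 Error Analysis

The theorem is the sum of a generalization bound and an approximation bound.

**Lemma 4.** $\mathbb E[\mathcal R(\hat w)-\widehat{\mathcal R}(\hat w)]\le2L^2\kappa/(n\bar\lambda)$.

**Lemma 5.** *The quantity $\mathbb E\widehat{\mathcal R}(\hat w)-\mathcal R(u)$ is at most the sum of the last three terms in Theorem 3.*

### 2.4 Comments

The utility bound in [Ma24] requires $m\ge2h/3$ and contains the square root of a spectral tail. Theorem 3, which holds in expectation, allows $m\ll h$. Taking $r=0$ gives a bound that needs no spectral decay.

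## 3 Privacy

### 3.1 Main Results

Two datasets are *neighbors* if they differ in one record. Primes mark quantities computed from the second dataset.

**Definition 6.** *The algorithm is $(\varepsilon,\delta)$-differentially private if, for all neighbors and all measurable $\mathcal A$,*
$$\mathbb P(\hat w\in\mathcal A)\le e^\varepsilon\,\mathbb P(\hat w'\in\mathcal A)+\delta.\tag{1}$$

This protects the whole predictor, and hence any number of predictions. For $\delta\in(0,1)$, set
$$q=\log\frac{50}\delta,\qquad\Delta=\frac{2L\sqrt\kappa}n,\qquad\mu=\frac\Delta{\bar\lambda\sigma},\qquad Q=1+\frac{\beta\kappa}{\bar\lambda},\qquad\eta=\sqrt{\frac{Qq}m}+\sqrt{\frac qk}.$$

**Theorem 7 (Privacy).** *There is a universal $\eta_0>0$ such that, if $\eta\le\eta_0$ and $\mu\le\sqrt q$, Algorithm 1 is $(\varepsilon,\delta)$-differentially private with*
$$\varepsilon=(1+C\eta)\Big(\mu\sqrt{2q}+\frac{\mu^2}2+\frac{\beta\kappa}{n\bar\lambda}\Big).$$

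The next theorem shows that $\mu$ is the exact constant. Let $\delta^*(\varepsilon)$ be the least $\delta$ for which (1) holds for all neighbors and all losses and feature maps satisfying Assumptions 1 and 2. The privacy curve of the Gaussian mechanism [DRS22] is
$$\delta_\mu(\varepsilon)=\mathbb E\big(1-e^{\varepsilon-\mu Z-\mu^2/2}\big)_+.$$

**Theorem 8 (Exact Privacy Curve).** *Let $\Psi=I_h$. Keep $\mu>0$ fixed, and let $k\to\infty$, $m/Q\to\infty$ and $\beta\kappa/(n\bar\lambda)\to0$. For every $\varepsilon\ge0$:*

*(i) With the Student intercept, $\delta^*(\varepsilon)\to\delta_\mu(\varepsilon)$.*

*(ii) With the fixed intercept, if $c\to c_0\in(0,1)$ and $h=o(n^2)$, then $\delta^*(\varepsilon)\to\delta_{\mu c_0^{-1/4}}(\varepsilon)$.*

**Corollary 9.** *Let the feature space be separable, possibly infinite-dimensional, and let $\ell\ge0$. Regard $L,\beta,\kappa$ and $|u|$ as constants. Suppose that $\varepsilon\le1$ and*
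$$\rho_n:=n^{-1/2}+\big(\sqrt q/(n\varepsilon)\big)^{2/3}\le1.$$
*There are parameters with $m=O(q/\rho_n)$ for which any finite set of predictions is jointly $(\varepsilon,\delta)$-differentially private and the expected excess risk over $u$ is $O(\rho_n)$. Features are padded with zeros if $h<2m$.*

Arora et al. [Aro+22] attain this rate by adding noise. They also show that it is optimal, up to logarithms, for high-dimensional least squares. The corollary shows that sketching attains it with no further perturbation.

We now return to the estimator of [Ma24].

**Theorem 10 (Data-Dependent Sketch).** *Use $\Psi=\Phi/\sqrt n$ and the fixed intercept, with $h/2\le m<h$. Consider neighbors for which $\Sigma=\Phi\Phi^\top/n$ and $\Sigma'$ both dominate $\lambda_hI$, where $\lambda_h>0$. Put $\tilde Q=(1+\beta\kappa/\lambda)\kappa/\lambda_h$. Then (1) holds with*
$$\varepsilon=\frac Cn\left[\frac{L\kappa\,\delta^{-1/k}}{\lambda\lambda_h\tau\sqrt k}\Big(\sqrt{mq}+\sqrt{\tilde Qq^3}\Big)+\frac{\beta\kappa}\lambda+\frac{\kappa(\sqrt{kq}+q)}{\lambda_h}\right],$$
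*provided this number is at most $1$.*

Fix the other parameters. For fixed $\delta$ we obtain $\varepsilon=O(1/n)$, and for fixed $\varepsilon$ we obtain $\delta=\tilde O(n^{-k})$. The exponent $k$ is optimal.

**Proposition 11.** *Use $\Psi=\Phi/\sqrt n$, the fixed intercept, and either the linear loss $-Lyt$ or the ordinary squared loss. Fix all parameters except $n$, and fix $\varepsilon$. For $n$ divisible by $h$, there are neighbors with $\Sigma=\Sigma'=(\kappa/h)I$ for which (1) forces $\delta=\Omega(n^{-k})$. If $\tau=0$, a single prediction already forces $\delta=1$.*

For a spectrum bounded below, the formula in [Ma24, Theorem 12] gives $\delta=O(n^{-d/2})$, where $d$ is the input dimension. It therefore fails for the intercept-free algorithm in that statement. When $k<d/2$, it also fails for the vector analyzed in its proof.

### 3.2 Perturbation Mechanism

If $\nabla^2J$ is a constant multiple of the identity and $w^*$ minimizes $J$, then
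$$\hat w=z+P_Ew^*.\tag{2}$$
The projection shrinks the signal by about $c$, which turns the ridge $\lambda$ into $\bar\lambda$. Each coordinate of $z$ has standard deviation about $\sigma$. This explains the form of $\mu$.

With a fixed intercept, $|z|$ is so concentrated that $|\hat w|$ reveals additional information. The Student intercept removes this leak. The rest of the analysis shows that, in the limit of Theorem 8, no admissible loss is less private than a linear one.

### 3.3 Random Projected Subspace

Identify $\mathbb R^h$ with $\mathbb R^h\times\{0\}\subset\mathbb R^{h+1}$, and let $e_0$ be the last coordinate vector. Append an independent Gaussian row $\xi^\top$ to $S$. The column space $V$ of the enlarged matrix is a uniform $(m+1)$-dimensional subspace, and
$$\{w:(w,R)\in V\}=\{S\alpha:\langle\xi,\alpha\rangle=R\}.$$
Rotating $\alpha$ shows that this set has the law of $F$ under the Student intercept. We identify the two. Then $V=E\oplus\operatorname{span}\{(z,R)\}$ and
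$$s:=|P_Ve_0|^{-2}=1+|z|^2/R^2.$$

**Lemma 12.** *Under the fixed intercept, the law of $V$ has density*
$$\omega(V)=\omega_*\exp\Big(-\frac{h+1}2\big(cs-1-\log(cs)\big)\Big)$$
*with respect to the uniform law, where $1\le\sqrt c\,\omega_*\le e^{1/(6(m+1))}$.*

From here on, $\mathbb P$ and $\mathbb E$ refer to uniform $V$. Through Lemma 18, $J$ and $J'$ may be any $C^2$ functions whose Hessians lie between $\lambda I$ and a fixed matrix $\bar H$. At a point $w$, define
$$X=(w,R),\qquad\hat d=\big(d,-\langle d,w\rangle/R\big)\ \text{ for }d\in\mathbb R^h,\qquad N=\widehat{\nabla J(w)},\qquad H=\nabla^2J(w).$$
Define $N'$ and $H'$ from $J'$ at the same point. When no point is specified, we take $w=\hat w$.

The point $w$ minimizes $J$ on $F$ exactly when $X\in V$ and $N\perp V$. Let $\pi_{X,N}$ be the uniform law on such subspaces, and put
$$W(H,V)=|P_Ve_0|^2\det(H|_E).$$

**Lemma 13 (Joint Law).** *There is a constant $C_0$, depending only on $h,m,R$, such that for measurable $f\ge0$,*
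$$\mathbb Ef(\hat w,V)=C_0\int_{\mathbb R^h}\frac1{|X|^{k-1}|N|^m}\int f(w,V)\,W(H,V)\,d\pi_{X,N}(V)\,dw.$$

The factors $|N|^{-m}$ and $\det(H|_E)$ are absent from the argument in [Ma24].

### 3.4 Bijection Between Subspaces with the Same Solution

Let $\nu=N/|N|$ and $\nu'=N'/|N'|$. Both are defined almost surely, since $\hat w$ has a density. Let $U$ be the reflection in $(\nu+\nu')^\perp$, with $U=I$ if $\nu'=-\nu$. It fixes $X$ and sends $\nu$ to $-\nu'$. Hence the minimizer of $J'$ for the subspace $UV$ is again $\hat w$. Define
$$\Lambda=m\log\frac{|N'|}{|N|}+\log\frac{W(H,V)}{W(H',UV)}.$$

**Lemma 14.** *For measurable $f\ge0$, $\mathbb E[e^{-\Lambda}f(UV)]=\mathbb Ef(V)$. In particular, $\mathbb Ee^{-\Lambda}=1$ and*
$$\mathbb P(\hat w\in\mathcal A)-e^\varepsilon\mathbb P(\hat w'\in\mathcal A)\le\mathbb E(1-e^{\varepsilon-\Lambda})_+\le\mathbb P(\Lambda>\varepsilon).\tag{3}$$
*If $\Lambda^{\rm rev}$ is defined from the pair $(J',J)$, then $\mathbb E[e^{-\Lambda};\Lambda<-x]=\mathbb P(\Lambda^{\rm rev}>x)$.*

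### 3.5 Error Analysis

Two deterministic estimates control the two terms of $\Lambda$. The first produces the sharp constant.

**Lemma 15.** *For each $\gamma\in(0,1]$ there is a deterministic unit vector $Y$ such that, with $B=|P_VY|^2$,*
$$\sqrt{1-B}\,|N|\ge\lambda|X|\big(2\gamma^{-1/2}-(1+\gamma^{-1})\sqrt B\big).$$

Put $\Xi^2=(\|\bar H\|+z^\top\bar Hz/R^2)/\lambda$, so that $\Xi\ge1$.

**Lemma 16.** *Suppose that $N'=N+\hat d$, $|\hat d|\le|N|/2$, and $x:=6\Xi|P_V\hat d|/|N|\le1$. For any matrix $H$ with $\lambda I\preceq H\preceq\bar H$,*
$$(1-x)^2\le\frac{W(H,UV)}{W(H,V)}\le(1+2x)^2,\qquad\big||P_{UV}e_0|-|P_Ve_0|\big|\le\frac{3|\hat d|}{|N|}.$$

**Definition 17.** *Suppose $\nabla J'-\nabla J$ takes values in a fixed parallelogram $\mathcal P$ centered at $0$. The pair $(J,J')$ is $(\theta,K,\zeta)$-regular on an event $\Omega$ if, on $\Omega$ and for all $d\in\mathcal P$,*
$$|\hat d|\le\theta|N|,\qquad12\,\Xi|P_V\hat d|\le K\theta|N|,\qquad\Big|\log\frac{W(H,V)}{W(H',V)}\Big|\le\zeta.$$

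The linear term of $m\log(|N+\hat d|/|N|)$ is $T(d)=m\langle N,\hat d\rangle/|N|^2$. We bound it by applying $\mathbb Ee^{-\Lambda}=1$ to linear tilts of $J$.

**Lemma 18.** *Suppose $(J,J')$ is $(\theta,K,\zeta)$-regular on $\Omega$, with $K\ge2$ and $K\theta\le1$. On $\Omega$, outside an event of probability $16e^{-q}$,*
$$\sup_{d\in\mathcal P}|T(d)|\le\theta\sqrt{2mq}+K\theta q,\qquad\Lambda\le\theta\sqrt{2mq}+\frac{m\theta^2}2+3K\theta q+\zeta.$$

Now let $J,J'$ come from neighbors whose differing records have features $\phi,\phi'$. Put $J_t=(1-t)J+tJ'$ and
$$\mathcal P=\operatorname{conv}\Big\{\frac Ln(\pm\phi\pm\phi')\Big\},\qquad\Pi=\operatorname{span}\{\phi,\phi',e_0\},\qquad\bar H=\lambda I+\Gamma,\qquad\Gamma=\frac\beta n(\Phi\Phi^\top+\phi'\phi'^\top).$$

**Lemma 19.** *Let $\eta\le\eta_0$ and $t_1,t_2\in[0,1]$. The pair $(J_{t_1},J_{t_2})$ is regular on an event of probability at least $1-30e^{-q}$, with*
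$$\theta=(1+C\eta)\frac\mu{\sqrt m},\qquad K=34\sqrt Q,\qquad\zeta=(1+C\eta)\frac{\beta\kappa}{n\bar\lambda}.$$
*On the same event,*
$$\|P_VP_\Pi\|^2\le(1+C\eta)c,\qquad|N|\ge(1-C\eta)\lambda\sqrt{\frac{1-c}c}\,|X|.\tag{4}$$

## 4 Discussion

The sketch offset does the work of privacy noise, so $\tau$ must be calibrated and the sketch must remain secret. Our results concern exact minimizers, as does the argument in [Ma24]. They do not cover the release of an unfinished Newton iterate. Theorem 10 retains an eigenvalue condition because its output lies in the span of the data. Theorems 7 and 8 cover all neighboring datasets.

## 5 Proofs

We repeatedly write $V=\ker\mathbf A$, where $\mathbf A=(A,a_0)$ is a standard Gaussian $k\times(h+1)$ matrix. Then $F=\{w:Aw+Ra_0=0\}$.

### 5.1 Utility Proofs Related to Section 2

*Proof of Lemma 4.* Fix $F$ and replace one record by an independent copy. Strong convexity on $F$ gives
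$$|\hat w-\hat w'|\le\frac{L(|P_E\phi|+|P_E\phi'|)}{n\lambda}.$$
Since $\hat w-\hat w'\in E$, the loss at the new record changes by at most $L|P_E\phi'|\,|\hat w-\hat w'|$. By exchangeability, the expected change equals the expected generalization gap. Conclude by Cauchy–Schwarz and $\mathbb E|P_E\phi|^2\le\kappa m/h\le\kappa c$. ∎

*Proof of Lemma 5.* Let $\mathcal S$ be an $(r+1)$-dimensional space containing $u$ and the top $r$ population eigenvectors. Let $A_\perp$ be the restriction of $A$ to $\mathcal S^\perp$, with pseudoinverse $A_\perp^+$, and put
$$u_F=u-A_\perp^+(Au+Ra_0)\in F.$$
The vector $Au+Ra_0$ is independent of $A_\perp$, and $u_F-u$ is spherically symmetric in $\mathcal S^\perp$. The inverse Wishart mean gives
$$\mathbb E|u_F-u|^2=\frac{k(|u|^2+R^2)}{m-r-2},\qquad\mathbb E|z|^2=\frac{kR^2}{m-1}.$$
Since $J(\hat w)\le J(u_F)$ and $|\hat w|\ge|z|$,
$$\mathbb E\widehat{\mathcal R}(\hat w)\le\mathbb E\mathcal R(u_F)+\frac\lambda2\left[\frac{h-r-2}{m-r-2}|u|^2+\frac{kR^2(r+1)}{(m-1)(m-r-2)}\right].$$
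Smoothness and spherical symmetry give
$$\mathbb E\mathcal R(u_F)\le\mathcal R(u)+\frac{\beta\Theta_r\,\mathbb E|u_F-u|^2}{2(h-r-1)}.$$
Now use $m-r-2\ge(m+1)/2$, $h-r-1\ge(h+1)/2$ and $kR^2=\sigma^2(m+1)(h+1)$. This proves the lemma, and with it Theorem 3. ∎

### 5.2 Privacy Proofs Related to Section 3

It suffices to treat $C^2$ losses. Indeed, mollification preserves Assumption 1, and the minimizers converge for each sketch. The version of (1) for continuous $[0,1]$-valued test functions passes to the limit and implies (1).

#### 5.2.1 Technical Lemmas

We use two published bounds. For $a_i\ge0$, each of the inequalities
$$-2|a|\sqrt q\le\sum_ia_i(Z_i^2-1)\le2|a|\sqrt q+2q\max_ia_i\tag{5}$$
fails with probability at most $e^{-q}$ [LM00, Lemma 1]. For a fixed unit vector $Y$ and $0<t<1$, [DG03, Lemma 2.2] gives
$$\mathbb P\Big(1-|P_VY|^2\le\frac{tk}{h+1}\Big)\le(et)^{k/2}.\tag{6}$$

The next two lemmas are proved in the appendix.

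**Lemma 20.** *If $\eta\le\eta_0$ and $Y$ is a fixed unit vector, then $\big||P_VY|^2-c\big|\le C\eta c(1-c)$ with probability at least $1-4e^{-q}$.*

**Lemma 21.** *On a sequence of probability spaces, suppose that $T$ is tight and $0\le\mathcal I\le\mu^2+o_P(1)$. Suppose that, for each $t\in[0,1]$, we have $\Lambda_t=tT+t^2\mathcal I/2+o_P(1)$ and $e^{-\Lambda_t}$ is uniformly integrable with mean $1$. Then*
$$\limsup\mathbb E(1-e^{\varepsilon-\Lambda_1})_+\le\delta_\mu(\varepsilon).$$

#### 5.2.2 Proofs Related to Sections 3.3 and 3.4

*Proof of Lemma 12.* The law of $E$ is the same for both intercepts. Given $E$, the densities of $z$ on $E^\perp$ are
$$(2\pi\tau^2)^{-k/2}e^{-(m+1)(s-1)/2}\qquad\text{and}\qquad\frac{\Gamma(\frac{h+1}2)}{\Gamma(\frac{m+1}2)(\pi R^2)^{k/2}}\,s^{-(h+1)/2},$$
where $\Gamma(\cdot)$ is the gamma function. Their ratio has the stated form and is largest at $s=1/c$. Stirling's formula reads $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+r(x)}$, where $r$ decreases and $0<r(x)<1/(12x)$. Substitution gives $\omega_*=c^{-1/2}\exp\big(r(\frac{m+1}2)-r(\frac{h+1}2)\big)$. ∎

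*Proof of Lemma 13.* For $(w,t)\in\mathbb R^h\times(\mathbb R^k\setminus\{0\})$, put
$$\mathcal Z(w,t)=(\nabla J(w)-A^\top t,\ \mathbf AX).$$
Almost surely, $F$ misses the unconstrained minimizer. Then $\mathcal Z$ has exactly one zero, consisting of $\hat w$ and its Lagrange multiplier. Its Jacobian there is
$$|\det\partial\mathcal Z|=\det(AA^\top)\det(H|_E)=\det(\mathbf A\mathbf A^\top)\,W(H,V)>0.$$

The map $\mathcal Z$ is $C^1$, and for each $(w,t)$ it is affine and surjective in $\mathbf A$. The coarea formula, applied to the two projections of the manifold $\{(\mathbf A,w,t):\mathcal Z=0\}$, gives the Kac–Rice identity (see [AW09, Chapter 6])
$$\mathbb Ef(\hat w,V)=\iint p_{w,t}(0)\,\mathbb E\big[f(w,V)|\det\partial\mathcal Z|\ \big|\ \mathcal Z(w,t)=0\big]\,dt\,dw,$$
where $p_{w,t}$ is the density of $\mathcal Z(w,t)$.

By rotating the rows of $\mathbf A$, take $t=(r,0,\dots,0)$ with $r>0$. The condition $\mathcal Z=0$ fixes the first row at $N/r$. The other rows are then independent standard Gaussians in $X^\perp$. Moreover,
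$$p_{w,t}(0)=(2\pi)^{-(h+k)/2}R^{-1}r^{-h}|X|^{-(k-1)}e^{-|N|^2/(2r^2)}.$$

Project the other rows onto $\{X,N\}^\perp$. Their span is uniform and independent of their Gram determinant. Thus $V\sim\pi_{X,N}$, and $\det(\mathbf A\mathbf A^\top)$ equals $|N|^2/r^2$ times an independent variable whose law depends only on $h$ and $k$. Finally,
$$\int_0^\infty r^{k-1-h}\frac{|N|^2}{r^2}e^{-|N|^2/(2r^2)}\,dr$$
is a constant multiple of $|N|^{-m}$. ∎

*Proof of Lemma 14.* For fixed $w$, the reflection $U$ is fixed and carries $\pi_{X,N}$ to $\pi_{X,N'}$. Multiplication by $e^{-\Lambda}$ changes $|N|^{-m}W(H,V)$ into $|N'|^{-m}W(H',UV)$. Lemma 13, applied to $J$ and to $J'$, gives the first identity.

Consequently $\mathbb P(\hat w'\in\mathcal A)=\mathbb E[e^{-\Lambda};\hat w\in\mathcal A]$, which gives (3). At $UV$, the reverse pair uses the same reflection. Hence $\Lambda^{\rm rev}(UV)=-\Lambda(V)$, and the last claim follows. ∎

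#### 5.2.3 Proofs Related to Section 3.5

*Proof of Lemma 15.* Let $w_\gamma$ minimize $J(w)+\lambda(\gamma^{-1}-1)|w|^2/2$ over $\mathbb R^h$. Put $X_\gamma=(w_\gamma,R)$ and $Y=X_\gamma/|X_\gamma|$. Since $X-X_\gamma$ has last coordinate zero, strong monotonicity of $\nabla J$ gives
$$\langle N+\lambda(\gamma^{-1}-1)X_\gamma,\ X-X_\gamma\rangle\ge\lambda|X-X_\gamma|^2.$$
Using $N\perp X$, we obtain
$$-\langle N,X_\gamma\rangle\ge\lambda\big(|X|^2+\gamma^{-1}|X_\gamma|^2-(1+\gamma^{-1})\langle X,X_\gamma\rangle\big).$$
The left side is at most $\sqrt{1-B}\,|N||X_\gamma|$, because $N\perp V$. Also $\langle X,X_\gamma\rangle\le\sqrt B\,|X||X_\gamma|$, because $X\in V$. Apply $|X|^2+\gamma^{-1}|X_\gamma|^2\ge2\gamma^{-1/2}|X||X_\gamma|$ and divide by $|X_\gamma|$. ∎

*Proof of Lemma 16.* For $v\in V$ we have $Uv=v-\langle a,v\rangle b$, where
$$a=P_V\nu',\qquad b=\frac{\nu+\nu'}{1+\langle\nu,\nu'\rangle},\qquad|a|\le\frac{2|P_V\hat d|}{|N|},\qquad|b|\le\sqrt2.$$
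Let the columns of $O$ be an orthonormal basis of $V$. Then $\|UO-O\|\le|a||b|$, which proves the second claim.

For $t\ge\lambda$, let $H_t=\operatorname{diag}(H,t)$. Computing in a basis adapted to $E\subset V$ shows that
$$W(H,V)=\lim_{t\to\infty}t^{-1}\det(O^\top H_tO).\tag{7}$$
Let $b_t$ be the $H_t$-orthogonal projection of $b$ onto $V$. Compare it with $\langle b,e_0\rangle(z,R)/R\in V$, which has the same last coordinate as $b$. Cauchy–Schwarz gives
$$(b-b_t)^\top H_t(b-b_t)\le\lambda\Xi^2|b|^2,\qquad\text{and hence}\qquad|b_t|\le2\Xi|b|.$$

Decompose $UO=(O-b_ta^\top O)-(b-b_t)a^\top O$ into $H_t$-orthogonal parts. The matrix determinant lemma yields
$$\frac{\det(H_t|_{UV})}{\det(H_t|_V)}=(1-\langle a,b_t\rangle)^2+\big[(b-b_t)^\top H_t(b-b_t)\big]\,a^\top O(O^\top H_tO)^{-1}O^\top a.$$
Here $|\langle a,b_t\rangle|\le x$, and the second term lies in $[0,x^2]$. Let $t\to\infty$. ∎

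*Proof of Lemma 18.* Fix a vertex $d$ of $\mathcal P$ and $0<t\le1/(K\theta)$. Consider the pair $(J,\ J-t\langle d,\cdot\rangle)$. By Lemma 16 and $\log(1+x)\le x$, its variable $\Lambda$ is at most $-tT(d)+mt^2\theta^2/2+\log4$ on $\Omega$. Lemma 14 therefore gives
$$\mathbb E[e^{tT(d)};\Omega]\le4e^{mt^2\theta^2/2}.$$
Take $t\theta=\min(\sqrt{2q/m},1/K)$ and $x=\theta\sqrt{2mq}+K\theta q$. In either case $tx-mt^2\theta^2/2\ge q$, so $\mathbb P(\Omega,\,T(d)>x)\le4e^{-q}$. A union bound over the four vertices proves the first claim, since $T$ is linear and $\mathcal P$ is symmetric.

Now let $d=(\nabla J'-\nabla J)(\hat w)$. Lemma 16, applied to $H'$, gives
$$\Lambda\le T(d)+m\theta^2/2+\zeta-2\log(1-K\theta/2).$$
The last term is at most $2K\theta\le2K\theta q$. ∎

*Proof of Lemma 19.* Choose an orthonormal basis of $\Pi$ containing $e_0$. Apply Lemma 20 to its vectors, to their normalized pairwise sums, and to the vector $Y$ of Lemma 15 for $J_{t_1}$ and $\gamma=c$. There are at most seven vectors, so the failure probability is at most $28e^{-q}$. Polarization gives the first part of (4). We also obtain $s\le2/c$.

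The inequality $\sqrt B\le(c+B)/(2\sqrt c)$ gives
$$2c^{-1/2}-(1+c^{-1})\sqrt B\ \ge\ \frac{2c(1-c)-(1+c)(B-c)}{2c^{3/2}}\ \ge\ (1-C\eta)\frac{1-c}{\sqrt c}.$$
Since $1-B\le(1+C\eta)(1-c)$, the second part of (4) follows.

For $d\in\mathcal P$ we have $\hat d\in\Pi$ and $|\hat d|\le\Delta|P_\Pi X|/R$. As $X\in V$, (4) gives
$$\frac{|\hat d|}{|N|}\le(1+C\eta)\frac{\Delta c}{\lambda R\sqrt{1-c}}\le\theta,\qquad|P_V\hat d|\le\sqrt{2c}\,\theta|N|.$$

The direction of $z$ is uniform in $\mathbb R^h$. By (5), outside a further event of probability $2e^{-q}$, we have $z^\top\Gamma z\le10q|z|^2\operatorname{tr}\Gamma/h$. Since $|z|^2/R^2\le2/c$ and $ch\ge m\ge20q$, this gives $z^\top\Gamma z/R^2\le\operatorname{tr}\Gamma\le2\beta\kappa$. Hence
$$\Xi^2\le s+4\beta\kappa/\lambda\le4Q/c,$$
which proves the second regularity condition.

Finally, each of the two Hessians is dominated by the other plus $(\beta/n)\psi\psi^\top$, for some $\psi\in\{\phi,\phi'\}$. The matrix determinant lemma gives
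$$\Big|\log\frac{W(H,V)}{W(H',V)}\Big|\le\frac\beta{n\lambda}\max\big(|P_E\phi|^2,|P_E\phi'|^2\big).\tag{8}$$
Use $E\subset V$ and (4) to conclude. ∎

#### 5.2.4 Proofs of the Main Results

*Proof of Theorem 7.* The parameters of Lemma 19 satisfy $K\theta\le C\eta\mu/\sqrt q\le1$ and $K\theta q\le C\eta\mu\sqrt q$. Lemma 18 gives $\mathbb P(\Lambda>\varepsilon)\le46e^{-q}\le\delta$. Apply (3). ∎

*Proof of Theorem 8.* We prove the two upper bounds and then the matching lower bounds.

**Upper bound in (i).** Take any sequence of admissible instances, and let $\Lambda_t$ belong to the pair $(J,J_t)$. With $d=(\nabla J'-\nabla J)(\hat w)$, put $T=T(d)$ and $\mathcal I=m|\hat d|^2/|N|^2$.

For each fixed large $q$, we have $\eta,K\theta,\zeta\to0$. Lemmas 16, 18 and 19 show that $T$ is tight, that $\mathcal I\le\mu^2+o_P(1)$, and that
$$\Lambda_t=\frac m2\log\Big(1+\frac{2tT+t^2\mathcal I}m\Big)+o_P(1)=tT+\frac{t^2\mathcal I}2+o_P(1).$$
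The same lemmas bound $\Lambda_t^{\rm rev}$ above in probability. By Lemma 14, $e^{-\Lambda_t}$ is therefore uniformly integrable with mean $1$. Apply Lemma 21 and (3).

**Upper bound in (ii).** Let $\bar\omega_t(w)$ be the conditional mean of $\omega(V)$ given that $w$ minimizes $J_t$ on $F$. Let $\mathbb Q$ have density $\bar\omega_0(\hat w)$ with respect to $\mathbb P$, and put
$$\tilde\Lambda_t=\Lambda_t+\log\frac{\bar\omega_0(\hat w)}{\bar\omega_t(\hat w)}.$$
By Lemmas 12 and 14, the fixed-intercept output for $J_t$ lies in $\mathcal A$ with probability $\mathbb E_{\mathbb Q}[e^{-\tilde\Lambda_t};\hat w\in\mathcal A]$. So the analogue of (3) holds under $\mathbb Q$, and it remains to check the hypotheses of Lemma 21.

*Step 1: computing $\bar\omega_0$.* Put
$$\rho=\frac{1-c}c,\qquad x_0=\frac R{|X|},\qquad\nu_0=\langle\nu,e_0\rangle,\qquad y=1-x_0^2-\nu_0^2.$$
Write the projection of $e_0$ onto $\{X,N\}^\perp$ as $\sqrt y\,v$, where $v$ is a unit vector in that space. Under $\pi_{X,N}$, the space $V$ has the orthonormal basis
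$$X/|X|,\quad\sqrt B\,v+\sqrt{1-B}\,o_1,\quad o_2,\ \dots,\ o_m.$$
Here $B\sim\operatorname{Beta}(\frac m2,\frac{k-1}2)$, and $(o_j)$ is an independent uniform orthonormal frame in $\{X,N,v\}^\perp$. In particular, $1/s=x_0^2+yB$.

By (7), $W(H,V)$ is a nonnegative quadratic form in the second basis vector. The symmetry $o_1\mapsto-o_1$ removes the cross term. The average of $W$ over frames is therefore $a_1B+a_2(1-B)$ for some $a_1,a_2\ge0$. By Lemma 13, the law of $B$ given $\hat w$ is a mixture of
$$\operatorname{Beta}\Big(\frac{m+2}2,\frac{k-1}2\Big)\qquad\text{and}\qquad\operatorname{Beta}\Big(\frac m2,\frac{k+1}2\Big).$$
Under both laws, $\sqrt{h/2}\,(B/c-1)$ is asymptotically $\mathcal N(0,\rho)$.

Define
$$G=\sqrt{h/2}\,\Big(\frac1{cs}-1\Big)=M+y\sqrt{h/2}\,\Big(\frac Bc-1\Big),\qquad M=\sqrt{h/2}\,(\rho x_0^2-\nu_0^2).$$
Lemma 12 gives $\omega=c^{-1/2}e^{-G^2/2}+o(1)$. The error is uniform in $G$, by Taylor expansion on compact sets and monotonicity outside them. Hence, uniformly in $w$ and $J$,
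$$\bar\omega_0(w)=\frac1{\sqrt{c(1+\rho y^2)}}\exp\Big(-\frac{M^2}{2(1+\rho y^2)}\Big)+o(1).\tag{9}$$
Since $1/s\sim\operatorname{Beta}(\frac{m+1}2,\frac k2)$, the variable $G$ is tight under $\mathbb P$. So is $M$.

*Step 2: expanding $\tilde\Lambda_t$.* Let $d_0=\langle\hat d,e_0\rangle/|N|=O_P(m^{-1/2})$. Replacing $J$ by $J_t$ at the same point leaves $x_0$ unchanged and replaces $\nu_0$ by
$$(\nu_0+td_0)\big(1+(2tT+t^2\mathcal I)/m\big)^{-1/2}=\nu_0+td_0+O_P(1/m).$$
Thus $y$ changes by $o_P(1)$, and $M$ becomes $M+t\dot M+o_P(1)$, where $\dot M=-\sqrt{2h}\,\nu_0d_0$. By (9),
$$\tilde\Lambda_t=t\Big(T+\frac{M\dot M}{1+\rho y^2}\Big)+\frac{t^2}2\tilde{\mathcal I}+o_P(1),\qquad\tilde{\mathcal I}=\mathcal I+\frac{\dot M^2}{1+\rho y^2}.$$

*Step 3: bounding $\tilde{\mathcal I}$.* Tightness of $M$ gives $x_0^2=c(1-y)+o_P(1)$ and $\nu_0^2=(1-c)(1-y)+o_P(1)$. By (4),
$$md_0^2\le\frac{m\Delta^2(|P_\Pi X|^2-R^2)}{R^2|N|^2}\le y\mu^2+o_P(1).$$
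Therefore
$$\tilde{\mathcal I}\le\mu^2\Big(1+\frac{2\rho y(1-y)}{1+\rho y^2}\Big)+o_P(1)\le\frac{\mu^2}{\sqrt c}+o_P(1).$$
For the last inequality, put $p=\sqrt{1+\rho}=c^{-1/2}$ and note that
$$(p-1)(1+\rho y^2)-2\rho y(1-y)=(p-1)\big(1-(p+1)y\big)^2\ge0.$$

These estimates persist under $\mathbb Q$, whose density is at most $\omega_*$. For every event $\mathcal B$ we have $\mathbb E_{\mathbb Q}[e^{-\tilde\Lambda_t};\mathcal B]\le\omega_*\mathbb E[e^{-\Lambda_t};\mathcal B]$. Taking $\mathcal B=\{\tilde\Lambda_t<-x\}$ proves uniform integrability. Lemma 21 now applies with $\mu c_0^{-1/4}$ in place of $\mu$.

**Lower bounds.** Take $\ell(t,y)=-Lyt$, and let every feature equal $\sqrt\kappa\,e_1$. By (2),
$$\hat w=z+bP_Ee_1,\qquad b=\frac\Delta{2\lambda}\sum_iy_i.$$
Flipping the first label between $\pm1$ gives $b=b_0\pm\Delta/(2\lambda)$. Recall that $|P_Ee_1|^2\sim\operatorname{Beta}(\frac m2,\frac k2)$.

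For (i), take $b_0=0$. Then $|P_Ee_1|^2/c\to1$ and $|z|^2/(k\tau^2)\to1$ in probability. Since $z$ is spherically symmetric, $\langle e_1,\hat w\rangle/\sigma$ converges in law to $\mathcal N(\pm\mu/2,1)$.

For (ii), take $b_0=\tau\sqrt h\,c^{-1/4}$. The other labels can realize this value, because $\Delta/\lambda\asymp\tau$ and $h=o(n^2)$. We have
$$|\hat w|^2=\tau^2\chi_k^2+b^2|P_Ee_1|^2.$$
The summands are independent and asymptotically normal, and each has variance $(2+o(1))\tau^4h(1-c)$. The two means differ by $(2+o(1))b_0c\Delta/\lambda$. The standardized difference thus tends to $\mu c_0^{-1/4}$.

In both cases, a half-line event for the statistic attains the claimed Gaussian curve in the limit. ∎

*Proof of Corollary 9.* First let $h$ be finite. Take
$$\bar\lambda=C_1\rho_n,\qquad\mu=\frac\varepsilon{C_1\sqrt q},\qquad m=\lceil C_2q/\rho_n\rceil,$$
where $C_1,C_2$ are sufficiently large and depend only on $L,\beta,\kappa$. Since $k\ge m$ and $Q=O(1/\rho_n)$, we have $\eta\le\eta_0$. Also $1/(n\bar\lambda)\le\varepsilon/C_1$, so Theorem 7 gives privacy. Since $\sigma=\Delta/(\bar\lambda\mu)=O(\sqrt{\rho_n})$, Theorem 3 with $r=0$ gives the risk bound.

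In infinite dimension, truncate $\phi$ and $u$ to their first $h$ coordinates. Let $S$ consist of the first $h$ rows of one Gaussian array, and let $h\to\infty$ with $m,\bar\lambda,\sigma$ fixed. Then $\tau\to\sigma$. Almost surely, $\lambda S^\top S\to\bar\lambda(m+1)I$, and at any finite set of points the sketched features converge to $(g_j(x))_j$.

By strong convexity, the coefficients and predictions converge to those defined in Section 1.3. Privacy passes to this limit as at the start of Section 5.2. The risk bound passes to the limit by Fatou's lemma. ∎

*Proof of Theorem 10.* We change the objective first and the dictionary second.

**Changing the objective.** Keep the dictionary of $\mathcal D$ and substitute $w=\Sigma^{1/2}\tilde w$. The sketch becomes the one with $\Psi=I_h$. Both Hessians now lie between $\lambda\lambda_hI$ and $(\lambda+\beta\kappa)\kappa I$. The gradient difference lies in a centered parallelogram of radius at most $\Delta\sqrt\kappa$.

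Lemma 15 with $\gamma=1$ gives $|N|\ge\lambda\lambda_h\sqrt{1-B}\,|X|$. Let $\Omega$ be the event
$$1-B\ge\frac k{h+1}e^{-1-2q/k},\qquad\big||z|^2/\tau^2-k\big|\le2\sqrt{kq}+2q.$$
On $\Omega$ we have $s\le s_1:=3(1+q/m)$ and $\Xi^2=\tilde Qs$. Also $|\hat d|\le|d||X|/R$. The pair is therefore regular on $\Omega$ with
$$\theta=\frac{3\Delta\sqrt\kappa\,e^{q/k}}{\lambda\lambda_h\tau\sqrt k},\qquad K=12\sqrt{\tilde Qs_1},\qquad\zeta=\frac{\beta\kappa}{n\lambda}.$$
The value of $\zeta$ comes from (8), since that determinant ratio does not depend on coordinates.

Put $\varepsilon_0=\theta(\sqrt{mq}+\sqrt{\tilde Qq^3})$. Taking the constant in the theorem large makes $\varepsilon_0$ and $K\theta$ smaller than any prescribed universal constant. By Lemma 18, $\Lambda\lesssim\varepsilon_0+\zeta$ on an event $\Omega_1\subset\Omega$ with $\mathbb P(\Omega\setminus\Omega_1)\le16e^{-q}$.

Write $s(UV)=(1+r)s(V)$. On $\Omega$, Lemma 16 gives $|r|\lesssim\theta\sqrt{s_1}$, and Lemma 12 gives
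$$\log\frac{\omega(V)}{\omega(UV)}=\frac r2\Big(\frac{|z|^2}{\tau^2}-k\Big)+\frac{h+1}2\big(r-\log(1+r)\big)\lesssim\varepsilon_0+\varepsilon_0^2.$$
Thus $\omega(V)\le e^{\varepsilon_1-\Lambda}\omega(UV)$ on $\Omega_1$, for some $\varepsilon_1\lesssim\varepsilon_0+\zeta$.

Since $c\ge1/2$, we have $\omega\le2$. Under the fixed intercept, $|z|^2/\tau^2\sim\chi_k^2$. By (5) and (6), the fixed-intercept probability of $\Omega_1^c$ is at most $(2\cdot17+2)e^{-q}$. Lemma 14 with $f=\omega\mathbf 1\{\hat w'\in\mathcal A\}$ now gives (1) for this step, with parameters $(\varepsilon_1,36e^{-q})$.

**Changing the dictionary.** We apply the covariance comparison of [BBDS12] to the normals of $F$. The law of $F$ is that of
$$\{w:\langle a_j,w-\tau g\rangle=0\ \text{ for all }j\le k\},$$
with independent $g\sim\mathcal N(0,\Sigma)$ and $a_j\sim\mathcal N(0,\Sigma^{-1})$.

Put $\chi=\kappa/(n\lambda_h)\le1/2$. The matrix $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I$ has rank at most $2$ and norm at most $\chi$. The log-likelihood ratio of $(g,a_1,\dots,a_k)$ therefore has the law of
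$$\frac12\sum_{i\le2(k+1)}\big(r_iZ_i^2-\log(1+r_i)\big),\qquad|r_i|\le2\chi.$$
Apply (5) to the positive and negative $r_i$ separately. Outside an event of probability $2e^{-q}$, this sum is at most $C\chi(\sqrt{kq}+q)+Ck\chi^2$. Since $\chi\sqrt k\le1$, this is bounded by some $\varepsilon_2\lesssim\chi(\sqrt{kq}+q)$.

Chaining the two comparisons gives (1) with $\varepsilon_1+\varepsilon_2\le\varepsilon$ and failure probability $(36+2e)e^{-q}\le\delta$. ∎

*Proof of Proposition 11.* Let the features take the values $\sqrt\kappa e_1,\dots,\sqrt\kappa e_h$ equally often, with $\phi(x_1)=\sqrt\kappa e_1$. All labels in $\mathcal D$ are zero, and $\mathcal D'$ has $y_1'=1$. For either loss, (2) gives $\hat w=z$ and $\hat w'=z+bP_Ee_1$ with $b\asymp1/n$.

Choose $r>0$ with $\mathbb P(|P_Ee_1|\le r)=e^{-\varepsilon}/2$, and let $\mathcal A=\{|w|\le rb\}$. Here probabilities refer to the fixed intercept, under which $|z|$ is a multiple of $\chi_k$ independent of $E$. Since $z\perp E$,
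$$\mathbb P(\hat w'\in\mathcal A)\le\tfrac12e^{-\varepsilon}\,\mathbb P(|z|\le rb).$$
Hence $\delta\ge\frac12\mathbb P(|z|\le rb)=\Omega(n^{-k})$. If $\tau=0$, the prediction at $x_1$ is zero under $\mathcal D$ and almost surely nonzero under $\mathcal D'$. ∎

## A Technical Proofs

*Proof of Lemma 20.* Let $\xi_1=\chi^2_{m+1}/(m+1)$ and $\xi_2=\chi_k^2/k$ be independent. Then
$$|P_VY|^2-c\ \overset{d}{=}\ c(1-c)\,\frac{\xi_1-\xi_2}{c\xi_1+(1-c)\xi_2}.$$
By (5), both $\xi_i$ lie within $C\eta$ of $1$, except with probability $4e^{-q}$. ∎

*Proof of Lemma 21.* Pass to a subsequence that attains the upper limit and along which $(T,\mathcal I)$ converges in law. Use the same letters for the limit. Then $0\le\mathcal I\le\mu^2$, and uniform integrability gives
$$\mathbb Ee^{-tT-t^2\mathcal I/2}=1\qquad\text{for }0\le t\le1.$$
Put $\tilde T=T+\sqrt{\mu^2-\mathcal I}\,Z$, with $Z$ independent of $(T,\mathcal I)$. Then
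$$\mathbb E\big[e^{-t\tilde T-t^2\mu^2/2}\mid T,\mathcal I\big]=e^{-tT-t^2\mathcal I/2}.$$
So $\tilde T$ has the Laplace transform of $\mathcal N(0,\mu^2)$ on an interval, and therefore has that law. Conditional Jensen's inequality for the convex function $x\mapsto(1-e^\varepsilon x)_+$ gives
$$\lim\mathbb E(1-e^{\varepsilon-\Lambda_1})_+=\mathbb E(1-e^{\varepsilon-T-\mathcal I/2})_+\le\mathbb E(1-e^{\varepsilon-\tilde T-\mu^2/2})_+=\delta_\mu(\varepsilon).\qquad∎$$
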